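# DECODING A VECTOR THROUGH RELU ACTIVATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the recovery of a $d$-dimensional vector $\boldsymbol w^\star$ from observations $y=\sum_{k=1}^d \mathrm{ReLU}(\boldsymbol w^\star[k]+\mathbf x[k])$ with known random inputs $\mathbf x$. A theorem of Oymak and Asif states that centered, projected gradient descent converges linearly with batches of size nearly linear in $d$. We give a short proof whose only outside ingredient is Hoeffding's inequality. Once we condition on which samples activate the $k$th unit, the $k$th entry of the centered gradient is a sum of independent bounded variables with an explicit mean. The theorem follows from this scalar observation. The proof also gives explicit constants, squares the contraction factor, and needs no moment assumption.

## 1. INTRODUCTION

This paper concerns a model in which an unknown vector $\boldsymbol w^\star$ is shifted by a known input, passed through a rectified linear unit (ReLU), and summed to a single number. Oymak and Asif [1] studied it as a model for learning embeddings in recommendation systems. Their main result [1, Theorem 3.1] guarantees linear convergence for gradient descent with centered residuals, at a rate set by tail probabilities of the input.

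Their argument splits the gradient into its expectation and two noise vectors. A correlation inequality gives a strong convexity estimate for the expectation. The first noise vector is controlled by proving that its summands are subexponential and then establishing concentration in $\ell_2$ norm. The second comes from the empirical centering and needs its own bound. A descent lemma combines these estimates.

We replace this chain by one scalar lemma. We move the centering from the residuals to the activation indicators, and then condition on those indicators. The centering becomes a list of fixed weights that sum to zero, and an entire entry of the gradient becomes a sum of independent bounded terms. No subexponential norms or vector concentration are needed, and the empirical mean of the residuals never has to be estimated. Section 3.1 contains the complete proof.

### 1.1. Related Work

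The model, the algorithm, the theorem and the use of a fresh batch at each step are due to [1], which credits [2] for the centering idea. We know of no other proof of the theorem. Our bound (8) is essentially [1, Lemma 3.3]. We prove it with an independent copy, as in the classical proof of Chebyshev's association inequality.

The closest work in method is on decision stumps in additive models [3, 4]. In particular, [4] compares the mean responses on the two sides of a split, restores independence by a conditioning argument from [3], and applies scalar concentration. We treat a ReLU unit as such a split. Our conditioning is easier because the threshold is fixed before the batch is drawn. For related problems, [5] analyzes projected gradient descent in binned additive models, [6] proves local convergence for the biases of shallow networks, and [7] describes bias-only gradient flow through activation patterns. We use no result of [1–7].

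## 2. PROBLEM STATEMENT

Write $\phi(a)=\max\{0,a\}$, and let $\|\cdot\|$ be the Euclidean norm. Fix $\Theta>0$ and an unknown $\boldsymbol w^\star$ in the box $\mathcal C_\Theta=[-\Theta,\Theta]^d$. The inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ have entries that are all independent copies of a real random variable $X$. We observe the inputs and the labels $y_i=f(\mathbf x_i;\boldsymbol w^\star)$, where

$$f(\mathbf x;\boldsymbol w)=\sum_{j=1}^d\phi(\boldsymbol w[j]+\mathbf x[j]).$$

### 2.1. Algorithm

For a batch of $m$ samples, let $r_i=f(\mathbf x_i;\boldsymbol w)-y_i$ be the residuals and $\bar r$ their average. The centered gradient $\boldsymbol g(\boldsymbol w)$ has entries

$$\boldsymbol g(\boldsymbol w)[k]=\frac1m\sum_{i=1}^m (r_i-\bar r)\,\mathbf 1\{\boldsymbol w[k]+\mathbf x_i[k]\ge0\}. \tag{1}$$

In [1], $m$ and $\boldsymbol g$ are written $\bar n$ and $\nabla\hat{\mathcal L}$. The algorithm divides $n=Km$ samples into $K$ batches, with centered gradients $\boldsymbol g_0,\dots,\boldsymbol g_{K-1}$. From a fixed $\boldsymbol w_0\in\mathcal C_\Theta$ it computes

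$$\boldsymbol w_{\tau+1}=\mathcal P_{\mathcal C_\Theta}\big(\boldsymbol w_\tau-\mu\,\boldsymbol g_\tau(\boldsymbol w_\tau)\big), \tag{2}$$

where $\mathcal P_{\mathcal C_\Theta}$ clips each entry to $[-\Theta,\Theta]$.

**Definition 2.1 (Tail quantities)** *Set*

$$\mathcal T=\mathbb P(X\ge\Theta)\,\mathbb P(X<-\Theta),\qquad \mathcal V=\sup_{|\gamma|\le\Theta}\mathbb P(X\ge\gamma)\,\mathbb P(X<\gamma).$$

These satisfy $\mathcal T\le\mathcal V\le1/4$. The theorem in [1] is stated in terms of $\mathcal T$ and

$$\mathcal S(\Theta)=\sup_{|\gamma|\le\Theta}\mathbb P(X\ge\gamma)\,\mathbb P(X<-\gamma)=\mathbb P(X\ge-\Theta)\,\mathbb P(X<\Theta)\ \ge\ \mathcal V.$$

The accompanying claim that $\mathcal S(\Theta)\le1/4$ suggests that $\mathcal V$ was intended. We cover both readings by allowing any number $\mathcal S\ge\mathcal V$.

## 3. MAIN RESULT

The following statement contains the theorem of Oymak and Asif.

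**Theorem 3.1** *Let $X$ be any real random variable with $\mathcal T>0$, and let $\boldsymbol w^\star,\boldsymbol w_0\in\mathcal C_\Theta$. Assume that $n=Km$ with $m\ge50\,d\log n/\mathcal T^2$, and that $0<\mu\le1/\mathcal V$. Then, with probability at least $1-2dKm^{-10}$, the iterates (2) satisfy*

$$\|\boldsymbol w_\tau-\boldsymbol w^\star\|\le\Big(1-\frac{\mu\mathcal T}{2}\Big)^{\tau}\|\boldsymbol w_0-\boldsymbol w^\star\|\qquad\text{for all }0\le\tau\le K. \tag{3}$$

*In particular, for any $\mathcal S\ge\mathcal V$, the learning rate $\mu=2\mathcal T/(9\mathcal S^2)$ gives*

$$\|\boldsymbol w_\tau-\boldsymbol w^\star\|^2\le\Big(1-\Big(\frac{\mathcal T}{3\mathcal S}\Big)^2\Big)^{2\tau}\|\boldsymbol w_0-\boldsymbol w^\star\|^2. \tag{4}$$

Theorem 3.1 of [1] asserts (4) with the weaker exponent $\tau$ in place of $2\tau$. It has the same learning rate, order of batch size and probability, and it also assumes $\mathbb E|X|<\infty$. Bound (3) allows larger steps as well. For example, $\mu=4$ is always admissible and contracts the error by the factor $1-2\mathcal T$.

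The condition $\boldsymbol w_0\in\mathcal C_\Theta$ is implicit in the theorem of [1] and explicit in its Lemma 3.2 and Corollary 3.4. It cannot be dropped. Take $d=\Theta=1$, $w^\star=0$, $w_0=1.02$, and $X=\pm1.01$ with equal probabilities, so that $\mathcal T=\mathcal V=\mathcal S(\Theta)=1/4$. Every sample activates the unit, so (1) vanishes and $w_1^2=1>\frac89w_0^2$. A starting point outside the box can be clipped first, which only decreases its error.

### 3.1. Approach

We will show that the centered gradient is close to a positive diagonal matrix applied to the error. To see why this suffices, fix $\boldsymbol w\in\mathcal C_\Theta$ and write $\boldsymbol h=\boldsymbol w-\boldsymbol w^\star$ and $\boldsymbol g=\boldsymbol g(\boldsymbol w)$. Suppose that

$$\|\boldsymbol g-\boldsymbol D\boldsymbol h\|\le\frac{\mathcal T}{2}\|\boldsymbol h\|\quad\text{for a diagonal matrix }\boldsymbol D\text{ with diagonal entries in }[\mathcal T,\mathcal V]. \tag{5}$$

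Since $\mu\le1/\mathcal V$, the diagonal entries of $\boldsymbol I-\mu\boldsymbol D$ lie in $[0,1-\mu\mathcal T]$. Clipping does not increase the distance to $\boldsymbol w^\star$, so

$$\|\mathcal P_{\mathcal C_\Theta}(\boldsymbol w-\mu\boldsymbol g)-\boldsymbol w^\star\|\le\|(\boldsymbol I-\mu\boldsymbol D)\boldsymbol h\|+\mu\|\boldsymbol g-\boldsymbol D\boldsymbol h\|\le\Big(1-\frac{\mu\mathcal T}2\Big)\|\boldsymbol h\|. \tag{6}$$

We obtain (5) one entry at a time from Hoeffding's inequality [8, Theorem 2]: *if $Z$ is a sum of independent variables, each confined to a fixed interval, and the squared lengths of these intervals sum to at most $L>0$, then $\mathbb P(|Z-\mathbb EZ|>a)\le2e^{-2a^2/L}$ for all $a>0$.*

**Lemma 3.2 (One entry of the gradient)** *For each $k$ there is a nonrandom $c_k\in[\mathcal T,\mathcal V]$ such that, for all $t>0$,*

$$\mathbb P\big(\,|\boldsymbol g[k]-c_k\boldsymbol h[k]|>3t\|\boldsymbol h\|\,\big)\le4e^{-8mt^2}.$$

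*Proof.* If $\boldsymbol h=0$ then $\boldsymbol g=0$, so assume $\boldsymbol h\ne0$. Integrating the derivative of $\phi$ gives

$$\phi(\boldsymbol w[j]+x)-\phi(\boldsymbol w^\star[j]+x)=\boldsymbol h[j]\,v_j(x),\qquad v_j(x)=\int_0^1\mathbf 1\{\boldsymbol w^\star[j]+u\boldsymbol h[j]+x\ge0\}\,du.$$

Each $v_j$ is nondecreasing with values in $[0,1]$. Since $\boldsymbol w^\star+u\boldsymbol h\in\mathcal C_\Theta$, it equals $0$ for $x<-\Theta$ and $1$ for $x\ge\Theta$.

Put $\gamma=-\boldsymbol w[k]$. Let $s_i=\mathbf 1\{\mathbf x_i[k]\ge\gamma\}$ be the activation indicators of unit $k$, with average $\bar s$. Because $\sum_i(r_i-\bar r)s_i=\sum_i(s_i-\bar s)r_i$, formula (1) becomes

$$\boldsymbol g[k]=\frac1m\sum_{i=1}^m\sum_{j=1}^d(s_i-\bar s)\,\boldsymbol h[j]\,v_j(\mathbf x_i[j]). \tag{7}$$

**Population slope:** Let $p=\mathbb P(X\ge\gamma)$, which lies in $(0,1)$ because $\mathcal T>0$. Define

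$$\delta=\mathbb E[v_k(X)\mid X\ge\gamma]-\mathbb E[v_k(X)\mid X<\gamma]\in[0,1],\qquad c_k=p(1-p)\,\delta.$$

If $X'$ is an independent copy of $X$, then

$$c_k=\mathbb E\big[(v_k(X)-v_k(X'))\,\mathbf 1\{X'<\gamma\le X\}\big].$$

The integrand is nonnegative, and it equals $1$ when $X\ge\Theta$ and $X'<-\Theta$. Hence

$$\mathcal T\le c_k\le p(1-p)\le\mathcal V. \tag{8}$$

**Finite sample analysis:** Condition on $\boldsymbol s=(s_1,\dots,s_m)$. This restricts each $\mathbf x_i[k]$ separately to a half-line and leaves the other entries alone. Thus all $md$ entries remain independent, and the weights $s_i-\bar s$ in (7) are now constants. They satisfy

$$\sum_i(s_i-\bar s)=0,\qquad \frac1m\sum_i(s_i-\bar s)s_i=\frac1m\sum_i(s_i-\bar s)^2=\bar s(1-\bar s)\le\frac14. \tag{9}$$

For $j\ne k$, the conditional mean of $v_j(\mathbf x_i[j])$ does not depend on $i$. For $j=k$, it is $\mathbb E[v_k(X)\mid X<\gamma]+\delta s_i$. By (9), therefore,

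$$\mathbb E\big[\boldsymbol g[k]\mid\boldsymbol s\big]=\bar s(1-\bar s)\,\delta\,\boldsymbol h[k].$$

The $(i,j)$ term of (7) lies in an interval of length $|s_i-\bar s|\,|\boldsymbol h[j]|/m$. By (9), the squares of these lengths sum to at most $\|\boldsymbol h\|^2/(4m)$. Apply Hoeffding's inequality to $\boldsymbol g[k]$ given $\boldsymbol s$, and then to the Bernoulli average $\bar s$. Each of the bounds

$$\big|\boldsymbol g[k]-\bar s(1-\bar s)\,\delta\,\boldsymbol h[k]\big|\le t\|\boldsymbol h\|,\qquad|\bar s-p|\le2t$$

fails with probability at most $2e^{-8mt^2}$. The map $z\mapsto z(1-z)$ is $1$-Lipschitz on $[0,1]$, so when both bounds hold,

$$|\boldsymbol g[k]-c_k\boldsymbol h[k]|\le t\|\boldsymbol h\|+2t\,\delta\,|\boldsymbol h[k]|\le3t\|\boldsymbol h\|.\qquad\blacksquare$$

*Proof of Theorem 3.1.* The probability bound is vacuous for $m=1$, so let $m\ge2$. Take $t=\mathcal T/(6\sqrt d)$. Then

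$$8mt^2=\frac{2m\mathcal T^2}{9d}\ge\frac{100}{9}\log n\ge11\log m.$$

Set $\boldsymbol D=\mathrm{diag}(c_1,\dots,c_d)$. By Lemma 3.2, except with probability at most $4dm^{-11}\le2dm^{-10}$, all $d$ entries of $\boldsymbol g-\boldsymbol D\boldsymbol h$ have absolute value at most $\mathcal T\|\boldsymbol h\|/(2\sqrt d)$. This gives (5), and hence (6).

The iterate $\boldsymbol w_\tau$ lies in $\mathcal C_\Theta$ and is independent of batch $\tau$. Conditioning on $\boldsymbol w_\tau$, we see that step $\tau$ violates (6) with probability at most $2dm^{-10}$. A union bound over the $K$ steps proves (3).

Finally, $\mathcal T\le\mathcal V\le\mathcal S$ implies that $\mu=2\mathcal T/(9\mathcal S^2)$ is at most $1/\mathcal V$. For this choice $\mu\mathcal T/2=(\mathcal T/(3\mathcal S))^2$, and squaring (3) gives (4). $\blacksquare$

## 4. CONCLUSIONS

We proved the convergence theorem of Oymak and Asif with one conditioning step and two applications of Hoeffding's inequality. Identity (7) also explains the two main features of their result. Heavy tails do no harm because the inputs enter only through functions with values in $[0,1]$. Centering helps because weights that sum to zero cancel the mean contribution of every other coordinate.
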